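# Minimizing the reward lost before detecting attacks on the control channel of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who overwrites the actions sent to a Markov decision process (MDP) lowers the reward until the victim raises an alarm. We ask which detector minimizes the total reward lost, in the worst case over all attacks, when the mean time to false alarm must be at least $T$. For finite ergodic MDPs the minimax loss is $\sigma\sqrt T+O(1)$, where $\sigma$ is computed by nonnegative least squares. The optimal detector is asymptotically unique, and is a CUSUM rule with zero drift. A single attack, which depends on neither the detector nor $T$, gives the matching lower bound. Against stationary attacks the minimax loss is $\kappa\sigma\sqrt T+O(\sqrt{\ln T})$, with $\kappa\approx0.768$ for every MDP. We also solve the problem in which the victim chooses her policy, and obtain $\sigma$ in closed form for linear systems.

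## 1 Introduction

Controllers for Markov decision processes often send their commands over a channel that they cannot inspect. If the channel is compromised, the only evidence lies in the transitions that follow. Russo and Proutiere [1] treated this situation as a quickest change detection problem. They measure the detectability of a stationary attack by its information rate $I$, because the best detection delay is asymptotically $\ln T/I$ when the mean time to false alarm is $T$. They then design attacks that lower the reward under a constraint on $I$.

This leaves the victim with two quantities, a loss per round and a delay, whereas what she pays is their product. The formula $\ln T/I$ does not identify the worst case. As an attack becomes weaker, its loss per round shrinks linearly and its information rate quadratically, so the predicted product diverges. The formula also says nothing about an adversary who follows the detector's statistic and reacts to it.

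We therefore ask directly: *how much reward must the victim lose before the alarm, and which detector makes this loss smallest?* We answer in terms of a constant $\sigma$ of the controlled process.

- Against arbitrary attacks the loss is $\sigma\sqrt T+O(1)$. We give an optimal detector and an optimal attack, and show that the detector is asymptotically unique (Theorem 1).
- Against stationary attacks the loss is asymptotically $\kappa\sigma\sqrt T$, with $\kappa\approx0.768$. Adapting to the history thus increases the damage by about 30%, whatever the MDP (Theorem 2).
- Probing, private randomization and history-dependent control save the victim only a bounded amount (Theorem 3).
- The law $\sigma\sqrt T$ also holds for linear systems under attacks of unbounded amplitude (Theorem 4).

*Structure of the paper.* Section 2 reviews earlier work and fixes notation. Section 3 defines the game and states its solution, and Section 4 gives examples. All proofs are in the appendix.

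## 2 Related work and preliminaries

**Stealthy attacks on control systems.** Our attack model is that of [1], where a max-min problem between victim and adversary is proposed as future work. Trade-offs between Kullback–Leibler (KL) stealthiness and performance were obtained earlier for linear systems [2], and error exponents for compromised actuators in MDPs are given in [3].

Santi, Chen and Gündüz [4] prove that a fixed KL budget over $n$ rounds allows a gain of order $\sqrt n$. Their upper and lower constants differ. Among possible extensions they list the exact constant, sequential supervisors, and supervisors who do not know the attack. Our detectors are sequential and do not know the attack, and for this problem we obtain exact constants. Comparing given detectors by the impact of the attacks that evade them was advocated in [5].

**Change detection against a covert adversary.** The CUSUM rule [6] minimizes Lorden's worst-case delay [7] for a known change in i.i.d. observations [8] or in a Brownian drift [9]. The work closest to ours is by Ramtin, Nain and Towsley [10, 11]. They let a stationary change shrink with $T$ and analyze the CUSUM rule *matched to that change*, for Brownian and i.i.d. observations. In the Brownian case they show that drift times delay has maximal order $\sqrt T$.

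Our $\kappa$ is the number obtained by maximizing this product in the classical formulas that they use. Theorem 2 shows that one detector attains it against all stationary attacks at once, in any ergodic MDP. Theorem 1 shows that no detector attains it against adaptive attacks. A related zero-sum detection game, for attacks on correlated equilibria, is studied in [12].

Three older ideas enter our analysis. The weighting of change times in Lemma 3 comes from Moustakides [8]. Our adaptive attack is modelled on Doob's transform of a random walk conditioned to stay positive. Finally, an unweighted cumulative balance is known to be the minimax test in static, fixed-horizon games of material accountancy [13].

**Markov decision process (MDP).** Consider an MDP with finite state and action sets $S,A$, transition laws $P(s,a)$, reward $r(s,a)$ and a fixed initial distribution. We assume that it is ergodic, meaning that every stationary policy induces an irreducible chain. We write $P(s,a)u=\sum_{s'}P(s'|s,a)u(s')$.

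The victim follows a stationary policy $\pi$, with stationary state-action distribution $\mu$, average reward $g$ and bias $h$ [14]. Thus
$$Q(s,a):=r(s,a)-g+P(s,a)h,\qquad h(s)=\sum_a\pi(a|s)Q(s,a).$$
We shift $h$ by a constant so that $Q\le0$.

For a function $y$ of transitions we write $y_t=y(s_t,a_t,s_{t+1})$, and similarly $r_t$ and $Q_t$. The letter $C$ denotes constants that depend only on the model and on $\pi$. Its value may change between occurrences.

## 3 Damage before the alarm

We first define the game. We then construct a score for each transition, and use it to build the strategies of both players.

### 3.1 The detection game

**Problem description.** The victim observes $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t,a_t)$. From an unknown round $\nu$ onward, the adversary replaces $a_t$ by an action $\bar a_t\in\bar A(s_t,a_t)$, and $s_{t+1}\sim P(s_t,\bar a_t)$. The given sets $\bar A(s,a)\ni a$ can encode an amplitude constraint. As in [1], the victim does not see $\bar a_t$, and her reward is $r(s_t,a_t)$.

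An *attack* $\phi$ specifies the law of $\bar a_t$ given $\mathcal F_t$. This covers adversaries with private memory, since conditioning on $\mathcal F_t$ preserves the law of the observations. The attack is *stationary* if this law is a fixed function of $(s_t,a_t)$. We write $\mathbb E^\phi_\nu$ for expectation when $\phi$ starts in round $\nu$, and $\mathbb E_\infty$ when there is no attack.

A *detector* is a stopping time $\tau$ for the filtration $\mathcal G_t$ obtained by adding a private random seed to $\mathcal F_t$. We write $\tau_n=\min(\tau,n)$. Our criterion is Lorden's, with lost reward in place of elapsed time.

**Definition 1 (Damage).** The damage of $\phi$ against $\tau$ is
$$D(\tau,\phi)=\sup_{0\le\nu\le n}\operatorname{ess\,sup}\ \mathbb E_\nu^\phi\Big[\sum_{t=\nu}^{\tau_n-1}(g-r_t)\,\Big|\,\mathcal F_\nu,\ \tau>\nu\Big],$$
where the conditional expectation is zero on histories for which $\tau>\nu$ has probability zero. The minimax damage is
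$$D^\star(T)=\inf_{\tau:\ \mathbb E_\infty\tau\ge T}\ \sup_\phi D(\tau,\phi),\qquad T\ge1 .$$
We write $D^\circ(T)$ when the supremum is restricted to stationary attacks.

### 3.2 The score of a transition

The long-run *harm* of one replacement is $d(s,a,\bar a)=P(s,a)h-P(s,\bar a)h$.

Fix $(s,a)$ and let $p=P(s,a)$. Call $\bar a\in\bar A(s,a)$ *plausible* if $P(s,\bar a)\ll p$. For such an action, let $\ell_{\bar a}=P(\cdot|s,\bar a)/p-1\in L^2(p)$.

**Definition 2 (Score).** On the support of $p$, the score $f(s,a,\cdot)$ is the projection of $-h$, in $L^2(p)$, onto the convex cone generated by the functions $\ell_{\bar a}$. Off the support, it equals a constant large enough that $P(s,\bar a)f(s,a,\cdot)\ge d(s,a,\bar a)$ for every implausible $\bar a\in\bar A(s,a)$. We set
$$v(s,a)=\sum_{s'}P(s'|s,a)f(s,a,s')^2,\qquad \sigma^2=\sum_{s,a}\mu(s,a)v(s,a).$$

Computing the projection is a nonnegative least squares problem. Fix a solution $\sum_{\bar a}\lambda_{\bar a}\ell_{\bar a}$ with $\lambda_{\bar a}\ge0$ for each $(s,a)$, and a constant $c\ge1$ that bounds all the sums $\sum_{\bar a}\lambda_{\bar a}$. To *attack with intensity* $\theta\in[0,1/c]$ means to substitute each $\bar a$ with probability $\theta\lambda_{\bar a}$, and otherwise to keep $a$.

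**Lemma 1.** *For every $(s,a)$, writing $f$ for $f(s,a,\cdot)$:*

*(a) $P(s,a)f=0$, and $P(s,\bar a)f\ge d(s,a,\bar a)$ for all $\bar a\in\bar A(s,a)$.*

*(b) Under intensity $\theta$, the next state has law $(1+\theta f)P(s,a)$ and the mean harm is $\theta v(s,a)$.*

So every replacement produces at least as much expected score as harm, and the attacks in (b) produce exactly as much.

We have $\sigma=0$ precisely when no plausible replacement of an action used by $\pi$ has positive harm. Theorem 1(i) below remains valid in that case and shows that the damage is bounded. From now on we assume $\sigma>0$.

### 3.3 Optimal detectors and attacks

For a function $y$ of transitions, define the CUSUM rule
$$\tau[y,k,b]=\inf\{t:Z_t\ge b\},\qquad Z_0=0,\quad Z_{t+1}=(Z_t+y_t-k)^+ .$$

**Arbitrary attacks.** Let $C_0$ be one plus the span of the bias of $v$ for the unattacked state-action chain. Set
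$$\tau^\star=\tau\big[f,\,0,\,(\sigma^2T+C_0)^{1/2}\big].$$
Let $\phi^\star$ be the attack with intensity $1/(c+Z_t)$ in round $t$, where $Z_{t+1}=(Z_t+f_t)^+$ and $Z_0=0$.

**Theorem 1.** *We have $D^\star(T)=\sigma\sqrt T+O(1)$. More precisely:*

*(i) $\mathbb E_\infty\tau^\star\ge T$, and $D(\tau^\star,\phi)\le\sigma\sqrt T+C$ for every attack $\phi$.*

*(ii) $D(\tau,\phi^\star)\ge\sigma\sqrt{\mathbb E_\infty\tau}-C$ for every detector $\tau$.*

*(iii) If detectors $\tau$, depending on $T$, satisfy $\mathbb E_\infty\tau\ge T$ and $D(\tau,\phi^\star)\le(1+o(1))\sigma\sqrt T$, then $\mathbb E_\infty|\tau-\tau^\star|=o(T)$.*

The increments of a likelihood-ratio CUSUM have negative mean when there is no attack, and a mild attack can hide within this margin. The rule $\tau^\star$ leaves no margin. Its accumulated score equals the rise of $Z_t$ minus the amounts added by resets at zero. The attack $\phi^\star$ avoids these resets by pushing hardest when $Z_t$ is small.

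**Stationary attacks.** A stationary adversary cannot do this, and the victim can exploit that fact. Let $\psi(x)=e^x-x-1$, and let $\eta\approx2.149$ be the unique positive root of
$$(3-\eta)e^\eta=3+2\eta .$$
Define
$$\kappa=\psi(-\eta)\sqrt{\frac2{\psi(\eta)}}\approx0.768,\qquad \theta=\sqrt{\frac{2\psi(\eta)}{\sigma^2T}},\qquad k=\frac{\theta\sigma^2}2,\qquad \epsilon=6\sqrt{\frac{\ln T}T}.$$

The detector is a CUSUM rule with reference value $k$, together with guards against strong attacks that distort the fluctuations of the score. Let $\mathcal Y$ consist of the functions
$$y_t=\pm\mathbf 1\{(s_t,a_t)=(s,a)\}\big(\mathbf 1\{s_{t+1}=s'\}-P(s'|s,a)\big),$$
one for each sign and each triple $(s,a,s')$. Set
$$\tau^\circ=\min\Big\{\tau\big[f,k,(\eta+\epsilon)/\theta\big],\ \min_{y\in\mathcal Y}\tau\big[y,\epsilon,2\epsilon^{-1}\ln T\big]\Big\}.$$
Let $\phi^\circ$ be the stationary attack with intensity $\theta$.

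**Theorem 2.** *We have $D^\circ(T)=\kappa\sigma\sqrt T+O(\sqrt{\ln T})$. More precisely, for all large $T$:*

*(i) $\mathbb E_\infty\tau^\circ\ge T$, and $D(\tau^\circ,\phi)\le\kappa\sigma\sqrt T+C\sqrt{\ln T}$ for every stationary $\phi$.*

*(ii) $D(\tau,\phi^\circ)\ge\kappa\sigma\sqrt T-C$ for every $\tau$ with $\mathbb E_\infty\tau\ge T$.*

To first order, the victim's worst case would not improve if she were told the stationary attack in advance. The theorem also selects the level of stealthiness, which is a free parameter in [1]: the information rate of $\phi^\circ$ is asymptotically $\theta^2\sigma^2/2\approx5.43/T$.

**Choosing the policy.** Now let the victim choose a history-dependent randomized policy together with her detector, with both using the private seed. She may then play suboptimal actions in order to expose or counter an attack. We measure damage as in Definition 1, with $g$ replaced by the optimal average reward $g^\star$.

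**Theorem 3.** *The minimax damage over all such policies and detectors with $\mathbb E_\infty\tau\ge T$ is $\sigma_\star\sqrt T+O(1)$, where $\sigma_\star$ is the smallest value of $\sigma$ among stationary policies with average reward $g^\star$. It is attained, up to $O(1)$, by a deterministic stationary policy and its detector $\tau^\star$.*

This policy is found by solving two ordinary MDPs. The first determines the optimal actions, and the second minimizes the average of $v$ over those actions.

## 4 Examples

### 4.1 Amplitude constraints

Let $S=\{0,1,2\}$, with a reward that depends only on the state and satisfies $r(1)-r(0)=1$. Under the victim's action, the next state has a positive law $(q_0,q_1,q_2)$ whatever the current state. The only other action moves probability $\alpha\in(0,q_1)$ from state 1 to state 0. Here $h=r$ up to a constant, and
$$f=\frac{(q_1,\,-q_0,\,0)}{q_0+q_1},\qquad \sigma^2=\frac{q_0q_1}{q_0+q_1}.$$

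The score ignores state 2, however much that state contributes to the variance of the reward. Moreover, $\sigma$ does not depend on $\alpha$. In general, an amplitude constraint that leaves the cones of Definition 2 unchanged affects $D^\star(T)$ only through the bounded term.

### 4.2 Linear dynamical systems

Consider the closed loop
$$x_{t+1}=Lx_t+B\bar u_t+w_t,\qquad x_0=0,\qquad r_t=-|x_t|^2 .$$
Here $L$ is Schur, $B$ has full column rank, and the $w_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The victim observes the states. The attack $\bar u_t$ may have any history-dependent distribution.

Let $H=\mathrm{Id}+L^\top HL$ and $\Gamma=L\Gamma L^\top+\Sigma$, and write $|x|_H^2=x^\top Hx$. Then $g=-\operatorname{Tr}(H\Sigma)$ and $Q(x)=-|x|_H^2$. Put $R=B(B^\top\Sigma^{-1}B)^{-1}B^\top$ and
$$\hat x_{t+1}=Lx_t+R\Sigma^{-1}(x_{t+1}-Lx_t),\qquad f_t=|\hat x_{t+1}|_H^2-|Lx_t|_H^2-\operatorname{Tr}(HR).$$
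Thus $\hat x_{t+1}$ discards the part of the noise that the actuator cannot influence.

**Theorem 4.** *Let $\sigma^2=4\operatorname{Tr}\big(HRH(\Gamma-\Sigma)\big)+2\operatorname{Tr}\big((HR)^2\big)$. For all large $T$,*
$$\sigma\sqrt T-CT^{1/4}\le D^\star(T)\le\sigma\sqrt T+C\ln T .$$
*The upper bound is achieved by the zero-drift CUSUM of $f_t$, combined with an alarm for unusually large states. The lower bound is achieved by a conditionally Gaussian attack.*

For a scalar system with unit noise variance, $\sigma^2=2(1+L^2)/(1-L^2)^3$.

## 5 Conclusions

When detectors are judged by the reward lost before the alarm, the leading term of the minimax loss depends on the model only through $\sigma$. The victim should accumulate a centered score, and the adversary should attack with an intensity inversely proportional to the resulting statistic. An analysis limited to stationary attacks underestimates the loss by the universal factor $\kappa$. It remains open whether the remainder in Theorem 2 can be made bounded, and how the constants change when the model must be learned.

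## Appendix

### Limitations of the work

Both players know the model, and the victim observes the state exactly. The criterion takes the worst case over the history before the attack, and a criterion that averages over this history may have different constants. The remainder terms depend on the model, and can be large if the chain mixes slowly or the available replacements are weak.

### A.1 Basic lemmas

Let $d_t$ be the mean harm in round $t$ given $\mathcal F_t$. Under attack, $\mathbb E[Q_{t+1}|\mathcal G_t]=P(s_t,a_t)h-d_t=Q_t+g-r_t-d_t$. Hence, on $\{\tau>\nu\}$ and for $n\ge\nu$,
$$\mathbb E^\phi_\nu\Big[\sum_{t=\nu}^{\tau_n-1}(g-r_t)\Big|\mathcal G_\nu\Big]=\mathbb E^\phi_\nu\Big[\sum_{t=\nu}^{\tau_n-1}d_t+Q_{\tau_n}\Big|\mathcal G_\nu\Big]-Q_\nu. \tag{1}$$

Below, a plain $\mathbb E$ denotes this conditional expectation, and $N=\tau_n-\nu$. Sums without limits run over $\nu\le t<\tau_n$, with $\nu=0$ under $\mathbb E_\infty$.

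*Proof of Lemma 1.* The cone is finitely generated, hence closed. The projection therefore satisfies $\langle-h-f,\ell_{\bar a}\rangle\le0$ for plausible $\bar a$, and $\langle-h-f,f\rangle=0$. Each $\ell_{\bar a}$ has mean zero under $p$, so $pf=0$.

Since $\langle u,\ell_{\bar a}\rangle=P(s,\bar a)u-pu$, the inequality above is (a) for plausible actions. Implausible actions put positive mass off the support of $p$, so the constant in Definition 2 exists, and (a) holds for them too.

Under intensity $\theta$, the next state has law $p(1+\theta\sum_{\bar a}\lambda_{\bar a}\ell_{\bar a})=p(1+\theta f)$. The mean harm is $\theta\langle-h,f\rangle=\theta\langle f,f\rangle=\theta v$. ∎

By (1) and Lemma 1(a), every attack satisfies
$$\mathbb E\sum(g-r_t)\le\mathbb E\sum f_t+C. \tag{2}$$

For a stationary attack $\phi$, let $P^\phi(s,a)$ be the law of the next state, $\mu^\phi$ the stationary state-action distribution, and $\bar y$ the stationary mean of $y_t$. With maxima taken over pairs such that $\pi(a|s)>0$, put
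$$|y|_\phi=\max|P^\phi(s,a)y(s,a,\cdot)|,\qquad \zeta=\max\|P^\phi(s,a)-P(s,a)\|_\infty .$$

**Lemma 2 (Averaging).** *Uniformly over stationary attacks, $\mu^\phi\ge1/C$ on these pairs and $\|\mu^\phi-\mu\|_1\le C\zeta$. If $\chi_t$ is adapted, and $|\chi_t|\le1$ and $|\chi_{t+1}-\chi_t|\le\omega$ between times $\nu$ and $\tau_n$, then*
$$\Big|\mathbb E\sum\chi_t(y_t-\bar y)\Big|\le C|y|_\phi\,(1+\omega\,\mathbb EN).$$

*Proof.* Composing $\pi$ with $\phi$ gives a stationary policy. So the chain of observed pairs, with matrix $M_\phi$, is irreducible. Both $\mu^\phi$ and $F_\phi=(\mathrm{Id}-M_\phi+\mathbf 1\mu^\phi)^{-1}$ are continuous on the compact set of stationary attacks. This bounds $\mu^\phi$ below and $F_\phi$ above. The identity $\mu^\phi-\mu=\mu^\phi(M_\phi-M_0)F_0$, where the index $0$ denotes no attack, gives the second claim.

Applying $F_\phi$ to the centered conditional mean of $y$ gives a function $u$ with $\|u\|_\infty\le C|y|_\phi$ and $\mathbb E[y_t-\bar y|\mathcal G_t]=\mathbb E[u_t-u_{t+1}|\mathcal G_t]$. Summation by parts bounds $|\sum\chi_t(u_t-u_{t+1})|$ by $\|u\|_\infty(2+\omega N)$. ∎

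The same telescoping without attack shows that every detector satisfies
$$\Big|\mathbb E_\infty\sum v_t-\sigma^2\mathbb E_\infty\tau_n\Big|\le C_0. \tag{3}$$

**Lemma 3 (Weighting the change times).** *Suppose that, under $\phi$, the transition in round $t$ has likelihood ratio $\Lambda_t$ with respect to the unattacked transition. Fix a constant $W_0>0$ and define*
$$W_{t+1}=\max(W_0,W_t\Lambda_t),\qquad\delta_0=W_0,\qquad\delta_{t+1}=W_{t+1}-W_t\Lambda_t\ge0 .$$
*For every detector and every $n$, with $m=\mathbb E_\infty W_{\tau_n}$,*
$$\mathbb E_\infty\sum W_td_t\le\mathbb E_\infty\big[W_{\tau_n}\big(D(\tau,\phi)+|Q_{\tau_n}|\big)\big], \tag{4}$$
$$m=\mathbb E_\infty\sum_{j\le\tau_n}\delta_j,\qquad \mathbb E_\infty W_{\tau_n}^2\le\mathbb E_\infty\sum W_t^2(\Lambda_t-1)^2+2W_0m. \tag{5}$$

*Proof.* Let $\Lambda_{\nu,t}=\prod_{j=\nu}^{t-1}\Lambda_j$. This is the density of $\mathbb P^\phi_\nu$ with respect to $\mathbb P_\infty$ on $\mathcal G_t$. By induction, $W_t=\sum_{\nu\le t}\delta_\nu\Lambda_{\nu,t}$.

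The weight $\delta_\nu$ is nonnegative and $\mathcal F_\nu$-measurable, and $Q\le0$. So (1) and Definition 1 give, for $\nu<n$,
$$\mathbb E^\phi_\nu\Big[\delta_\nu\mathbf 1\{\tau>\nu\}\sum_{t=\nu}^{\tau_n-1}d_t\Big]\le\mathbb E^\phi_\nu\Big[\delta_\nu\mathbf 1\{\tau>\nu\}\big(D(\tau,\phi)+|Q_{\tau_n}|\big)\Big].$$
Change measure to $\mathbb P_\infty$ and sum over $\nu<n$. The left side becomes that of (4). On the right, the total weight is $\sum_{\nu<\tau_n}\delta_\nu\Lambda_{\nu,\tau_n}\le W_{\tau_n}$. This proves (4).

Under $\mathbb P_\infty$, $\Lambda_t$ has conditional mean one. Hence $W_t-\sum_{j\le t}\delta_j$ is a martingale starting at zero, which gives the formula for $m$.

Finally, $\delta_{t+1}>0$ only when $W_{t+1}=W_0$. Hence $W_{t+1}^2\le(W_t\Lambda_t)^2+2W_0\delta_{t+1}$, and also $W_0^2\le2W_0\delta_0$. Summing and taking expectations completes (5). ∎

### A.2 Arbitrary attacks

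*Proof of Theorem 1.* Let $b=(\sigma^2T+C_0)^{1/2}$.

(i) We have $Z_{t+1}^2\le(Z_t+f_t)^2$. Without attack, $f_t$ has conditional mean zero and variance $v_t$. By (3), every detector therefore satisfies
$$\mathbb E_\infty Z_{\tau_n}^2\le\sigma^2\mathbb E_\infty\tau_n+C_0. \tag{6}$$
If $\mathbb E_\infty\tau^\star$ is finite, Fatou's lemma gives $b^2\le\sigma^2\mathbb E_\infty\tau^\star+C_0$. Thus $\mathbb E_\infty\tau^\star\ge T$.

On $\{\tau^\star>\nu\}$, every path satisfies $\sum f_t\le Z_{\tau^\star_n}-Z_\nu\le b+\max|f|$. The damage bound follows from (2).

(ii) Apply Lemma 3 to $\phi^\star$ with $W_0=c$. By Lemma 1(b), $\Lambda_t=1+f_t/(c+Z_t)$. Consequently
$$W_t=c+Z_t,\qquad W_t(\Lambda_t-1)=f_t,\qquad W_td_t=v_t .$$
With $Y=\mathbb E_\infty\sum v_t$, inequalities (4) and (5) give
$$Y\le\big(D(\tau,\phi^\star)+C\big)m,\qquad m^2\le\mathbb E_\infty W_{\tau_n}^2\le Y+2cm. \tag{7}$$
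The second implies $m\le\sqrt Y+2c$. Hence
$$D(\tau,\phi^\star)+C\ge\frac Y{\sqrt Y+2c}\ge\sqrt Y-2c .$$
Use (3) and let $n\to\infty$.

(iii) By (i), (ii) and the hypothesis, both $\mathbb E_\infty\tau$ and $\mathbb E_\infty\tau^\star$ equal $(1+o(1))T$. Choose $n$ with $\mathbb E_\infty(\tau-\tau_n)\le1$. Then $Y\sim\sigma^2T$, and (7) yields $m\sim\sigma\sqrt T$ and $\operatorname{Var}_\infty W_{\tau_n}=o(T)$. Thus $Z_{\tau_n}/b\to1$ in $L^2$.

Let $\tau'=\min(\tau_n,\tau^\star)$. Since $Z_{\tau'}\ge\min(Z_{\tau_n},b)$, inequality (6) gives $\mathbb E_\infty\tau'\ge(1-o(1))T$. Therefore
$$\mathbb E_\infty|\tau-\tau^\star|\le1+\mathbb E_\infty(\tau_n+\tau^\star-2\tau')=o(T).\qquad∎$$

### A.3 Stationary attacks

The root $\eta$ exists and is unique because
$$\frac{(3-x)e^x-3-2x}{x^2}=\frac12-\sum_{j\ge4}\frac{(j-3)x^{j-2}}{j!}$$
decreases strictly from $1/2$ to $-\infty$ on $(0,\infty)$. Direct evaluation gives $2.14<\eta<2.15$, and hence
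$$\max\{\eta+\psi(\eta)/18,\ 7\eta/6\}<2.51<2\psi(-\eta). \tag{8}$$
We also use the identities $\theta kT=\psi(\eta)$ and $2\psi(-\eta)/\theta=\kappa\sigma\sqrt T$. Throughout this subsection, $T$ is large.

*Proof of Theorem 2(ii).* Apply Lemma 3 with $W_0=1$, $\Lambda_t=1+\theta f_t$ and $d_t=\theta v_t$. Choose $n$ with $\mathbb E_\infty\tau_n\ge T-1$.

The nonnegative functions $\Phi_1(z)=z\ln z-z+1$ and $\Phi_0(z)=z-1-\ln z$ vanish at $z=1$, and $\Phi_i(1+u)=\frac12u^2(1+O(u))$. They satisfy
$$\Phi_1(z(1+u))=\Phi_1(z)+uz\ln z+z\Phi_1(1+u),$$
$$\Phi_0(z(1+u))=\Phi_0(z)+u(z-1)+\Phi_0(1+u).$$
Take $z=W_t$ and $u=\theta f_t$. The terms linear in $u$ have mean zero under $\mathbb P_\infty$. A reset to 1 lowers $\Phi_1$. It lowers $\Phi_0$ by $\Phi_0(1-\delta_{t+1})\le C\theta\delta_{t+1}$, because $\delta_{t+1}\le C\theta$. Using (3), (4), (5) and $m\ge1$, we obtain
$$\mathbb E_\infty\Phi_1(W_{\tau_n})\le\frac{\theta^2}2(1+C\theta)\,\mathbb E_\infty\sum W_tv_t\le\frac\theta2(1+C\theta)\big(D(\tau,\phi^\circ)+C\big)m,$$
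$$\mathbb E_\infty\Phi_0(W_{\tau_n})\ge\frac{\theta^2}2(1-C\theta)\,\mathbb E_\infty\sum v_t-C\theta m\ge\psi(\eta)-C\theta m .$$

The function $\Phi_1-\Phi_0$ is convex on $[1,\infty)$. Its tangent at $e^\eta$ gives
$$\Phi_1(z)-\Phi_0(z)\ge\psi(-\eta)z-\psi(\eta),\qquad z\ge1 .$$
It follows that $\mathbb E_\infty\Phi_1(W_{\tau_n})\ge(\psi(-\eta)-C\theta)m$. Comparing with the upper bound and dividing by $m$ yields $D(\tau,\phi^\circ)\ge2\psi(-\eta)/\theta-C$. ∎

For part (i), define
$$G_\rho(x)=\int_0^x(x-u)e^{-\rho u}\,du .$$
This function is nonnegative, and increasing for $x\ge0$. It solves $G''+\rho G'=1$ with $G(0)=G'(0)=0$. In particular $G_{-1}(x)=\psi(x)$ and $G_1(x)=\psi(-x)$.

**Lemma 4 (Saddle point).** *For every real $\rho$, $(1+\rho)G_\rho(\eta)\le2\psi(-\eta)$.*

*Proof.* Let $J(\rho)$ denote the left side. Integrating the differential equation gives $\rho G_\rho(\eta)=\eta-\int_0^\eta e^{-\rho u}du$. Thus $J(\rho)=\eta+\int_0^\eta(\eta-1-u)e^{-\rho u}du$, and
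$$e^{\rho(\eta-1)}J'(\rho)=\int_0^\eta u\,(u-\eta+1)\,e^{-\rho(u-\eta+1)}\,du .$$
The right side is strictly decreasing in $\rho$. Also $J'(1)=3-\eta-(3+2\eta)e^{-\eta}=0$. So $J$ attains its maximum at $\rho=1$, where it equals $2\psi(-\eta)$. ∎

In the rest of this subsection, $\tau=\tau^\circ$, and $X_t$ is $\theta$ times the statistic of the rule $\tau[f,k,(\eta+\epsilon)/\theta]$. For a stationary attack, define $\rho$ by $\bar f=(1+\rho)k$.

**Lemma 5.** *Uniformly over stationary attacks with $\rho\in[-1,6]$,*
$$\big|\mathbb EG_\rho(X_{\tau_n})-G_\rho(X_\nu)-\theta k\,\mathbb EN\big|\le C(\zeta+\theta)(1+\theta^2\mathbb EN).$$

*Proof.* Write $G=G_\rho$. Up to time $\tau$ we have $X_t\in[0,\eta+1]$. On a neighborhood of this interval, the first three derivatives of $G$ are bounded uniformly in $\rho$.

Write $X_{t+1}=X_t+\theta(f_t-k)+\iota_t$, where $\iota_t\in[0,C\theta]$ is the amount added by a reset. The reset changes $G$ by $-G(-\iota_t)=O(\theta\iota_t)$. Since $k=O(\theta)$, Taylor's formula gives
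$$G(X_{t+1})-G(X_t)=\theta G'(X_t)(f_t-k)+\tfrac12\theta^2G''(X_t)f_t^2+O(\theta^3+\theta\iota_t).$$

Sum over $t$, take expectations, and apply Lemma 2 with $\omega=C\theta$. There are three errors to control.

- Lemma 1(a) gives $|f|_\phi\le C\zeta$. So replacing $f_t$ by $\bar f$ costs at most $C\theta\zeta(1+\theta\mathbb EN)$.
- The stationary mean of $f_t^2$ is $\sigma^2+O(\zeta)$. So replacing $f_t^2$ by $\sigma^2$ costs at most $C\theta^2(1+(\theta+\zeta)\mathbb EN)$.
- Since $\bar f\ge0$, we have $\mathbb E\sum\iota_t=\mathbb EX_{\tau_n}-X_\nu-\theta\,\mathbb E\sum(f_t-k)\le C+\theta k\,\mathbb EN$. So the Taylor remainders total at most $C\theta(1+\theta^2\mathbb EN)$.

After the replacements, the main term in each round is $\theta k(\rho G'+G'')(X_t)=\theta k$. ∎

*Proof of Theorem 2(i).*

**False alarms.** Without attack, each $y\in\mathcal Y$ has conditional mean zero, and $|y_t|\le1$. By Hoeffding's lemma, $\exp\big(2\epsilon\sum_{i=j}^{t-1}(y_i-\epsilon)\big)$ is a supermartingale for each starting time $j$. By the maximal inequality, the sum reaches $2\epsilon^{-1}\ln T$ with probability at most $T^{-4}$. Hence the probability that some guard fires by time $T^2$ is at most $CT^{-2}$.

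Suppose that $\mathbb E_\infty\tau<T$. Then $\mathbb P_\infty(\tau>T^2)\le1/T$, so $X_\tau\ge\eta+\epsilon$ with probability at least $1-2/T$. Apply Lemma 5 without attack, so that $\rho=-1$ and $\zeta=0$, and let $n\to\infty$. This gives
$$(1-2/T)\,\psi(\eta+\epsilon)\le\psi(\eta)+C\theta .$$
Since $\epsilon/\theta\to\infty$, this is false for large $T$.

**Damage.** Fix a stationary attack. By (2), it suffices to bound $\Xi=\mathbb E\sum f_t$. The CUSUM recursion and Lemma 2 give
$$\Xi\le(\eta+\epsilon)/\theta+k\,\mathbb EN+C,\qquad|\Xi-\bar f\,\mathbb EN|\le C. \tag{9}$$
All estimates below are uniform in the attack, $\nu$, $n$ and the history.

*Case 1: $\bar y\ge2\epsilon$ for some $y\in\mathcal Y$.* The corresponding guard ensures that $\sum(y_t-\epsilon)\le2\epsilon^{-1}\ln T+1$. Lemma 2 then gives $\epsilon\,\mathbb EN\le2\epsilon^{-1}\ln T+C$, that is, $\mathbb EN\le T/18+o(T)$. By (9), $\theta\Xi\le\eta+\psi(\eta)/18+o(1)$.

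*Case 2: $\rho\notin[-1,6]$.* If $\rho<-1$, then $\bar f<0$ and $\Xi\le C$. If $\rho>6$, then $k\,\mathbb EN\le(\Xi+C)/7$, and (9) gives $\theta\Xi\le7\eta/6+o(1)$.

In both of these cases, (8) shows that $\Xi\le2\psi(-\eta)/\theta$.

*Case 3: all other attacks.* Here $\mu^\phi(s,a)|P^\phi(s'|s,a)-P(s'|s,a)|<2\epsilon$ for every triple. So $\zeta\le C\epsilon$ by Lemma 2. We also have $X_{\tau_n}\le\eta+C\epsilon$ and $G_\rho(X_\nu)\ge0$. Lemma 5 therefore gives
$$(1-C\epsilon)\,\theta k\,\mathbb EN\le G_\rho(\eta)+C\epsilon .$$
By (9) and Lemma 4,
$$\theta\Xi\le(1+\rho)G_\rho(\eta)+C\epsilon\le2\psi(-\eta)+C\epsilon .$$
The claim follows because $\epsilon/\theta=O(\sqrt{\ln T})$. ∎

### A.4 Choosing the policy

*Proof of Theorem 3.* In a finite ergodic MDP, the average-reward optimality equation has a solution, and some deterministic stationary policy is optimal [14, Chapter 8]. So there is $h\le0$ such that the gaps
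$$\Delta(s,a)=g^\star+h(s)-r(s,a)-P(s,a)h$$
satisfy $\min_a\Delta(s,a)=0$ for every $s$.

The average reward of a stationary policy is $g^\star$ minus its average gap. By irreducibility, the policy is optimal exactly when it uses only actions with zero gap, and in that case $h$ is its bias. All optimal stationary policies therefore share the functions $f$ and $v$, which we define from $h$ for every $(s,a)$. Thus $\sigma_\star^2$ is the least average of $v$ in the MDP restricted to zero-gap actions, and a deterministic policy attains it. Theorem 1(i) gives the upper bound.

For the lower bound, enlarge $c$ until every deterministic stationary policy has average $v+c\Delta$ at least $\sigma_\star^2$. This is possible because there are finitely many such policies, and each suboptimal one has a positive average gap. Telescoping the optimality equation for the cost $v+c\Delta$ shows that every strategy of the victim satisfies
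$$Y':=\mathbb E_\infty\sum(v_t+c\Delta_t)\ge\sigma_\star^2\,\mathbb E_\infty\tau_n-C .$$

Under any strategy and attack,
$$g^\star-r_t=d_t+\Delta_t+\mathbb E[h(s_{t+1})|\mathcal G_t]-h(s_t).$$
The victim's choices cancel in likelihood ratios. Hence (1) and Lemma 3 hold with $d_t+\Delta_t$ in place of $d_t$, and $h(s_t)$ in place of $Q_t$.

For $\phi^\star$ we have $W_t(d_t+\Delta_t)\ge v_t+c\Delta_t\ge v_t$. So (7) holds with $Y'$ in place of $Y$, and the damage is at least $\sqrt{Y'}-C$. Let $n\to\infty$. ∎

### A.5 Linear dynamical systems

*Proof of Theorem 4.* Put $V_0=(B^\top\Sigma^{-1}B)^{-1}$ and $\xi_t=V_0B^\top\Sigma^{-1}w_t\sim\mathcal N(0,V_0)$. Then $\hat x_{t+1}=Lx_t+B(\bar u_t+\xi_t)$. Under every attack, $x_{t+1}-\hat x_{t+1}=w_t-B\xi_t$ has law $\mathcal N(0,\Sigma-R)$ and is independent of $(\mathcal G_t,\hat x_{t+1})$.

Without attack, $f_t$ has conditional mean zero and variance
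$$v_t=4x_t^\top L^\top HRHLx_t+2\operatorname{Tr}((HR)^2).$$
The stationary mean of $v_t$ is $\sigma^2$. Let $\Omega\succeq0$ solve $\Omega=4L^\top HRHL+L^\top\Omega L$. Telescoping gives
$$\mathbb E_\infty\sum v_t=\sigma^2\mathbb E_\infty\tau_n-\mathbb E_\infty[x_{\tau_n}^\top\Omega x_{\tau_n}]. \tag{10}$$

**Upper bound.** Let $b^2=\sigma^2T/(1-2/T)$. Without attack, $x_t$ and $\hat x_t$ are centered Gaussian vectors with bounded covariances. We can thus choose $b'=C\ln T$ so that, for each $t$, the event $\max(|x_t|_H^2,|\hat x_t|_H^2)>b'$ has probability at most $T^{-3}$. Let $\tau$ be the first $t\ge1$ at which this event occurs or $Z_t\ge b$, where $Z_0=0$ and $Z_{t+1}=(Z_t+f_t)^+$.

If $\mathbb E_\infty\tau<T$, then $\mathbb P_\infty(Z_\tau<b)\le\mathbb P_\infty(\tau>T^2)+1/T\le2/T$. Arguing as for (6), with (10) in place of (3), we get $\sigma^2T\le\mathbb E_\infty Z_\tau^2\le\sigma^2\mathbb E_\infty\tau$. This is a contradiction, so $\mathbb E_\infty\tau\ge T$.

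To bound the damage, define
$$U_t=\mathbf 1\{\tau>t\}\,(b+b'+|x_t|_H^2-Z_t)\in[0,b+2b'],$$
$$\tilde U=b+b'+|x_{t+1}|_H^2-Z_t-f_t .$$
On $\{\tau>t\}$, under any attack, the independence noted above gives
$$\mathbb E[\tilde U|\mathcal G_t,\hat x_{t+1}]=b+b'-Z_t+|Lx_t|_H^2+\operatorname{Tr}(H\Sigma)=U_t-(g-r_t)\ge0 .$$
If $|\hat x_{t+1}|_H^2>b'$, then $U_{t+1}=0$. Otherwise $f_t\le b'$, so $\tilde U\ge0$ and $U_{t+1}\le\tilde U$. In both cases $\mathbb E[U_{t+1}|\mathcal G_t,\hat x_{t+1}]\le U_t-(g-r_t)$. Summing over $t$ bounds the damage by $b+2b'\le\sigma\sqrt T+C\ln T$.

**Lower bound.** For small $\vartheta\ge0$, put $V_\vartheta=(V_0^{-1}-2\vartheta B^\top HB)^{-1}\succeq V_0$, and consider the attack
$$\bar u_t\sim\mathcal N\big(2\vartheta V_\vartheta B^\top HLx_t,\ V_\vartheta-V_0\big).$$
Completing the square shows that its likelihood ratio is $\Lambda_t=e^{\vartheta f_t-K_t(\vartheta)}$, where $K_t$ is the conditional cumulant generating function of $f_t$ without attack. Its harm equals the mean of $f_t$ under attack, which is $K_t'(\vartheta)$.

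In suitable standard Gaussian coordinates $z_i$, the unattacked score is $f_t=\sum_i(\gamma_i(z_i^2-1)+\beta_iz_i)$, with constants $\gamma_i>0$ and with $\beta_i$ linear in $x_t$. Therefore
$$K_t(\vartheta)=\sum_i\Big[-\frac12\ln(1-2\vartheta\gamma_i)-\vartheta\gamma_i+\frac{\vartheta^2\beta_i^2}{2(1-2\vartheta\gamma_i)}\Big].$$
This power series has nonnegative coefficients and leading term $\vartheta^2v_t/2$. Uniformly in $x_t$, for small $\vartheta$,
$$K_t'(\vartheta)\ge\vartheta v_t,\qquad K_t(2\vartheta)-2K_t(\vartheta)\le(1+C\vartheta)\vartheta^2v_t .$$

Take $W_0=c=T^{1/4}$, and use $\vartheta_t=\mathbf 1\{v_t\le c\}/W_t$ in round $t$. The state has finite moments of all orders at each time under this attack, so (1) and Lemma 3 apply. Write $v_t'=v_t\mathbf 1\{v_t\le c\}$. Since $\vartheta_t\le1/c$ and $\vartheta_t^2v_t\le1/c$,
$$W_td_t\ge v_t',\qquad W_t^2\,\mathbb E_\infty[(\Lambda_t-1)^2|\mathcal G_t]\le(1+C/c)\,v_t'. \tag{11}$$

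Let $\tau$ be any detector with $\mathbb E_\infty\tau\ge T$, and choose $n$ so that $T':=\mathbb E_\infty\tau_n\ge T-1$. Because $\sum_{j\ge0}\|L^j\|<\infty$, Young's convolution inequality and Wald's identity give
$$\mathbb E_\infty\sum_{t\le\tau_n}|x_t|^8\le C\,\mathbb E_\infty\sum_{t<\tau_n}|w_t|^8\le CT' .$$
It follows that $\big\||x_{\tau_n}|^2\big\|_{L^2}\le CT'^{1/4}$ and $\mathbb E_\infty\sum v_t^2\le CT'$. Since $v_t-v_t'\le v_t^2/c$, equation (10) yields
$$Y:=\mathbb E_\infty\sum v_t'\ge\sigma^2T'(1-C/c).$$

By (5) and (11), $\|W_{\tau_n}\|_{L^2}\le(1+C/c)\sqrt Y+2c$. By (4), (11) and the Cauchy–Schwarz inequality, $Y\le\|W_{\tau_n}\|_{L^2}\big(D(\tau,\phi)+CT'^{1/4}\big)$. Combining these bounds,
$$D(\tau,\phi)\ge(1-C/c)\sqrt Y-2c-CT'^{1/4}\ge\sigma\sqrt{T'}\,(1-CT^{-1/4})\ge\sigma\sqrt T-CT^{1/4}.\qquad∎$$
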